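\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Randomization Inference and Prediction in Matched Pairs:\\
A First-Order Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, how much covariates can sharpen exact
randomization inference in matched pairs with a binary or other
finite-valued outcome. For attributable effects and the average
treatment effect, in an experiment or under Rosenbaum's
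$\Gamma$-model, the question reduces to a prediction problem with an
explicit loss. Any learning algorithm yields a procedure that is valid
in every finite population, and whose width, or allowance for hidden
bias, is set by the algorithm's loss. Conversely, any valid procedure,
used as a black box, yields a learning algorithm that matches it to any
fixed additive accuracy per pair. Here performance is measured on
independent, identically distributed pairs with fair assignment. For a
large study of $S$ pairs, the converse takes polynomial time and
$O(S^3)$ training pairs, or $O(S)$ if each pair has bounded influence
on the procedure. For the effect on the treated, with binary outcomes
and exchangeable units, the loss is misclassification of the control
outcome. If $e$ is the Bayes error, the optimal half-width is
$z_{1-\alpha/2}\sqrt{2eS}$ to first order, and for an effect
$0<\tau<e$ the optimal design sensitivity lies between $1+\tau/e$ and
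$1/(1-\tau/e)$.
\end{abstract}

\section{Introduction}
A matched-pair study supports inference without a model for the
outcomes. The coin flipped in each pair suffices, and in an
observational study a bound on the bias of that coin takes its place
\citep{ros87}. Such studies often record many covariates. We ask what
those covariates are worth to an analyst who insists on finite-sample
validity under the coin flips alone.

Exact inference about the size of an effect on a binary outcome goes
back to the attributable effects of \citet{ros01,ros02}, which
\citet{rh15} combined into a confidence set for the average treatment
effect ($\ATE$). \citet{wilson26} found the worst case for matched
pairs analytically, without assuming monotone effects. If the controls
have $s_C$ successes and $f_C$ failures, his interval for the effect on
the treated has half-width about $z_{1-\alpha/2}\sqrt{2\min(s_C,f_C)}$.
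When failures predominate, his design sensitivity is one plus the
effect divided by the control success rate. He concludes that
observational studies cannot establish very small relative effects.

Our starting point is that $\min(s_C,f_C)$ counts the mistakes of the
best \emph{constant} guess at the control outcomes. This suggests that
the mistakes of any classifier could replace it. It also raises a
harder question: can some other use of the covariates do better than
prediction?

Recent finite-sample work on pairs concerns fast computation
\citep{zhang26} and the validity of McNemar's test for a zero $\ATE$
\citep{sdt26}. Concentration inequalities give nonasymptotic intervals
in several designs \citep{sandoval26,freidling26}. In large samples,
\citet{fog18a,fog18b} uses covariates to improve variance estimates and
point estimates, and \citet{fog17} optimize sensitivity analyses over
binary potential outcomes. \citet{ros05} showed that less heterogeneity
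means less sensitivity to bias. Our construction of procedures from
predictions is closest to the dual bounds of \citet{jls23} for sampled
populations, and it uses the coupling view of variance bounds in
\citet{agl14}. We know of no earlier converse that turns randomization
inference back into prediction.

We prove the following, for outcomes in a fixed finite set.
\begin{enumerate}
\item \textbf{Exact inference from any forecaster}
  (\S\ref{sec:upper}). A forecaster's observed loss gives a
  finite-sample interval or sensitivity bound. Validity requires no
  sampling model and no assumption that the forecasts are good.
\item \textbf{Lower bounds with the same leading constants}
  (\S\ref{sec:lower}). They apply to every exact procedure, uniformly
  over independent pairs with fair assignment.
\item \textbf{A forecaster from any exact procedure}
  (\S\ref{sec:converse}). This is the main result,
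  Theorem~\ref{thm:main}. On independent, identically distributed
  pairs with fair assignment, exact inference and learning reach the
  same first-order performance with polynomial data and time. The
  constants do not depend on the covariate space, and no smoothness or
  model is assumed.
\item \textbf{The optimal width and design sensitivity}
  (\S\ref{sec:design}). For the effect on the treated, with binary
  outcomes and exchangeable units, classification error replaces the
  base rate in Wilson's formulas. A small relative effect can withstand
  substantial hidden bias if the control outcome is predictable enough.
\end{enumerate}

The method behind the converse comes from complexity theory. The
hard-core lemma \citep{imp95,hol05} says that if every efficient
classifier has error at least $e$, then the labels look like fair coins
on a fraction $2e$ of the inputs. The discordant pairs in Wilson's
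worst case play the role of that hard core. Our Lemma~\ref{lem:boost}
is a self-contained version of arguments relating prediction to
pseudoentropy \citep{vz12,hv25}, to refutation \citep{vad17,kl18}, and
to outcome indistinguishability \citep{gop23}. What is new is that
every exact procedure supplies the input these arguments need, with the
sharp constant.

\S\ref{sec:setting} sets up the problem and defines the two losses.
\S\ref{sec:hardest} finds the hardest pattern of potential outcomes.
\S\S\ref{sec:upper}--\ref{sec:design} prove the four results in order,
and \S\ref{sec:discussion} states their limits.

\section{Setting, targets, and forecasts}\label{sec:setting}
There are $S$ pairs and no interference. Unit $i$ of pair $s$ has
potential outcomes $r_{Tsi},r_{Csi}$ in a set
$\mathcal R\subset[0,1]$ of $J$ values. The binary case is
$\mathcal R=\{0,1\}$. The covariate $x_s\in\cX$ holds everything
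measured on the two units before treatment. Set $Z_s=+1$ if unit 1 is
treated and $Z_s=-1$ if unit 2 is. The treated and control outcomes
$Y_s=(R_{Ts},R_{Cs})$ equal
\[
  y_s^+=(r_{Ts1},r_{Cs2})\quad\text{or}\quad y_s^-=(r_{Ts2},r_{Cs1}),
\]
according to the sign of $Z_s$. These two vectors share no potential
outcome, so any two elements of $\mathcal R^2$ can occur together. We
call $O_s=(Z_s,Y_s)$ the \emph{record} of the pair. The data are the
covariates and the records.

Let $A_1$ and $A_0$ be the sums of $r_{Tsi}-r_{Csi}$ over the treated
units and the control units. The target $A$ is one of $A_1$, $A_0$, and
$S\cdot\ATE=(A_1+A_0)/2$. Put $D(y_T,y_C)=-y_C$, $y_T$, or
$(y_T-y_C)/2$, respectively. The usual estimate
$\hat A=\sum_s(R_{Ts}-R_{Cs})$ then has error
\begin{equation}\label{eqn:error}
  \hat A-A=\sum_{s=1}^S Z_s\Delta_s,
  \qquad \Delta_s:=D(y_s^+)-D(y_s^-)\in[-1,1].
\end{equation}

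\paragraph{Exact procedures.}
A \emph{$\Gamma$-population} fixes the covariates, the potential
outcomes, and probabilities
$\pi_s\in[1/(1+\Gamma),\,\Gamma/(1+\Gamma)]$. The $Z_s$ are independent
with $\Pr\{Z_s=+1\}=\pi_s$. Fix $\alpha\in(0,1)$ and write
$z=z_{1-\alpha/2}$. We consider two kinds of \emph{exact procedure},
possibly randomized, and measure each by its \emph{margin} $M$.
\begin{itemize}
\item An \emph{exact interval} covers $A$ with probability at least
  $1-\alpha$ in every $1$-population. If its half-width is $w$, then
  $M=(w/z)^2$. It need not be centered at $\hat A$.
\item An \emph{exact $\Gamma$-bound}, for $\Gamma>1$, is a statistic
  $\underline A$ with $\Pr\{\underline A\le A\}\ge1-\alpha$ in every
  $\Gamma$-population. Its margin is $M=\hat A-\underline A$.
\end{itemize}
Upper bounds are handled by replacing $D$ with $-D$.

\paragraph{Forecasts.}
Before seeing a pair's record, a forecaster announces a function $u$,
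and is then charged the loss $u(O)$. A \emph{variance forecast} is a
pair $(h,u)$ with $|h|\le1$, $0\le u\le8$, and
\begin{equation}\label{eqn:var}
  \tfrac12u(+,y)+\tfrac12u(-,y')\ \ge\ \{D(y)-D(y')-h\}^2
  \quad\text{for all }y,y'\in\mathcal R^2.
\end{equation}
The number $h$ is a regression adjustment for differences between the
two units. A \emph{bias forecast} is a function $u$ with
$-1\le u\le2\Gamma-1$ and
\begin{equation}\label{eqn:bias}
  \pi\,u(+,y)+(1-\pi)\,u(-,y')\ \ge\ (2\pi-1)\{D(y)-D(y')\}
\end{equation}
for all $y,y'$ and all $\pi$ allowed by $\Gamma$. The constant $u=1$,
with $h=0$, is a forecast of both kinds.

Let $\cQ$ be the set of laws of a record under which $Z$ is a fair
sign. For $q\in\cQ$, let $V(q)$ and $B_\Gamma(q)$ be the minimum of
$\E_qu(O)$ over variance forecasts and over bias forecasts. We treat
the two problems together with the following convention.
\begin{center}
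\begin{tabular}{llcc}
\toprule
Procedure & Forecast & Least expected loss $\Psi$ & Range $\rho$ of the loss\\
\midrule
interval & variance & $V$ & $8$\\
$\Gamma$-bound & bias & $B_\Gamma$ & $2\Gamma$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Classifiers are forecasters.}
Take binary outcomes and $A=A_1$. A guess at the control outcome gives
the following forecasts, with $h=0$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Guess & Variance forecast & Bias forecast\\
\midrule
failure & $2R_C$ & $(\Gamma-1)R_C$\\
success & $2(1-R_C)$ & $(1-1/\Gamma)(1-R_C)$\\
\bottomrule
\end{tabular}
\end{center}
Only the case $y_C\ne y_C'$ needs checking. There the guess is wrong
for exactly one of the two records, so (\ref{eqn:var}) holds with
equality, and (\ref{eqn:bias}) reduces to the bound on $\pi$.

\paragraph{Example.}
Wilson's example has $1000$ pairs, with $Y=(0,0)$, $(0,1)$, $(1,0)$,
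$(1,1)$ in $800$, $30$, $70$, $100$ of them. Thus $\hat A=40$, and
always guessing failure makes $130$ mistakes. We add a hypothetical
classifier that misses $20$ control successes and raises $40$ false
alarms, for $60$ mistakes in all.

\section{The hardest pattern}\label{sec:hardest}
A joint law for $(y^+,y^-,\pi)$ \emph{generates} $q$ if the resulting
record has law $q$. When $\pi=\frac12$, this means that $(y^+,y^-)$ is
a coupling of $q^+$ and $q^-$, the laws of $Y$ given $Z=+1$ and $Z=-1$.

\begin{lemma}[Duality]\label{lem:dual}
Let $q\in\cQ$ and $\Delta=D(y^+)-D(y^-)$.
\begin{enumerate}
\item[(a)] $V(q)$ is the largest value of $\Var\,\Delta$ over couplings
  of $q^+$ and $q^-$.
\item[(b)] $B_\Gamma(q)$ is the largest value of $\E[Z\Delta]$ over
  laws that generate $q$ and have $\pi$ in the range allowed by
  $\Gamma$.
\end{enumerate}
In particular, $0\le\Psi\le1$.
\end{lemma}

\begin{proof}
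Averaging (\ref{eqn:var}) and (\ref{eqn:bias}) shows that $V$ and
$B_\Gamma$ are upper bounds. It remains to find forecasts that attain
the two maxima.

(a) Take $h=\E\Delta$, which is the same for all couplings. By linear
programming duality, the largest $\E(\Delta-h)^2$ equals the smallest
$\E_qu$ subject to (\ref{eqn:var}), with no restriction on the range of
$u$. Adding a multiple of $Z$ to $u$ changes neither the constraint nor
the objective, so we may assume $\min_yu(+,y)=0$. Then (\ref{eqn:var})
gives $u\ge0$. Its right side is at most $4$, so truncating $u$ at $8$
preserves it.

(b) By linearity we may restrict $\pi$ to its two extreme values. The
maximization is then a linear program. It is feasible, with value at
least $0$: take any coupling and an independent fair choice between the
two values of $\pi$. Its dual minimizes $\E_qu$ subject to
(\ref{eqn:bias}). Write $a=u(+,y)-\Delta$ and $b=u(-,y')+\Delta$, where
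$\Delta=D(y)-D(y')$. The dual constraints read
\[
  (a+b)+(\Gamma-1)a\ge0,\qquad (a+b)+(\Gamma-1)b\ge0 .
\]
Their sum gives $a+b=u(+,y)+u(-,y')\ge0$.

Suppose an optimal $u$ has $\min_yu(+,y)=-1-t$ with $t>0$. Then
$u(-,\cdot)\ge1+t$. Adding $tZ$ to $u$ preserves $\E_qu$ and $a+b$,
raises $a$, and leaves $b\ge0$, so both constraints still hold. The
other sign is symmetric, so we may assume $u\ge-1$. Then $a,b\ge-2$. If
either $u(+,y)$ or $u(-,y')$ equals $2\Gamma-1$, we have
$a+b\ge2(\Gamma-1)$, and both constraints hold. We may therefore
truncate $u$ at $2\Gamma-1$.
\end{proof}

\begin{lemma}[Exchangeable units]\label{lem:sym}
Take binary outcomes and $A=A_1$. If $Z$ and $Y$ are independent under
$q\in\cQ$, and $\mu=q\{R_C=1\}$, then
\[
  V(q)=2\min(\mu,1-\mu),\qquad
  B_\Gamma(q)=\min\{(\Gamma-1)\mu,\ (1-1/\Gamma)(1-\mu)\}.
\]
\end{lemma}

\begin{proof}
The two guesses give the upper bounds. For the lower bounds, let the
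units have different control outcomes with probability
$m=(1+\Gamma)\min\{\mu,(1-\mu)/\Gamma\}$. In such a pair, choose the
unit with $r_C=1$ at random and treat it with probability
$\Gamma/(1+\Gamma)$. These pairs produce a control success with total
probability $m/(1+\Gamma)\le\mu$, and a control failure with total
probability $m\Gamma/(1+\Gamma)\le1-\mu$. Supply the remaining
probability with pairs having equal control outcomes and $\pi=\frac12$.
Draw the treated component of each $y^\pm$ from the law under $q$ of
$R_T$ given $R_C$. This generates $q$, and
$\E[Z\Delta]=m(\Gamma-1)/(\Gamma+1)$. The same construction at
$\Gamma=1$ has $\Var\,\Delta=m$.
\end{proof}

With $\mu=s_C/S$, these expressions give the leading term of Wilson's
variance and his lower bound on the Hodges--Lehmann estimate under
hidden bias.

\section{Exact inference from any forecaster}\label{sec:upper}
Order the pairs without reference to their records. A forecaster is
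\emph{sequential} if its forecast for pair $s$ depends only on the
covariates of all pairs, the records $O_1,\dots,O_{s-1}$, and
independent random numbers. It may be retrained after every pair. The
binary case shows the idea most simply.

\begin{proposition}[Counting mistakes]\label{prop:binom}
Take binary outcomes and $0<\beta<\alpha$. Suppose a sequential
classifier makes $b$ mistakes on the control outcomes. Let $\bar m$ be
the largest $m\le S$ with $\Pr\{\Binom(m,\frac12)\le b\}>\beta$. Let
$w$ be the least integer such that
$\Pr\{|2\Binom(m,\frac12)-m|>w\}\le\alpha-\beta$ for all $m\le\bar m$.
Then $\hat A\pm w$ is an exact interval for $A_1$.
\end{proposition}

\begin{proof}
Let $m$ pairs have $r_{Cs1}\ne r_{Cs2}$. In each of them $R_{Cs}$ is a
fair coin given the past and the guess. The number of mistakes on these
pairs is thus exactly $\Binom(m,\frac12)$, whatever the classifier, and
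$b$ is no smaller. Hence $\Pr\{\bar m<m\}\le\beta$. By
(\ref{eqn:error}), $\hat A-A_1$ is a sum of $m$ independent fair signs,
so $\Pr\{|\hat A-A_1|>w,\ \bar m\ge m\}\le\alpha-\beta$.
\end{proof}

Spending $\beta$ on a nuisance parameter is the device of \citet{bb94}.

\paragraph{Example, continued.}
With $b=60$, $\alpha=0.10$, and $\beta=0.005$, we find $\bar m=152$ and
$w=21$. The exact $90\%$ interval for $A_1$ is $[19,61]$, against
Wilson's $[12,66]$.

\begin{proposition}[General forecasts]\label{prop:upper}
Let $L=\sum_su_s(O_s)$ be the total loss of a sequential forecaster.
\begin{enumerate}
\item[(a)] For bias forecasts,
  $\hat A-L-(\Gamma+1)\sqrt{2S\log(1/\alpha)}$ is an exact
  $\Gamma$-bound.
\item[(b)] For variance forecasts whose adjustments $h_s$ depend on the
  covariates alone, $\hat A-\sum_sZ_sh_s\pm w(L)$ is an exact interval,
  where
  \begin{equation}\label{eqn:width}
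    w(L)=z\sqrt L+4z\sqrt{\log(4\sqrt L+14)}
         +\frac8\alpha\sqrt{2\log(2/\alpha)} .
  \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By (\ref{eqn:bias}), $Z_s\Delta_s-u_s(O_s)$ has conditional mean at
most zero given the past. It lies in $[-2\Gamma,2]$. Apply the
martingale form of Hoeffding's inequality \citep{hoe63}.

(b) The error of the center is $W=\sum_sZ_sa_s$, where the
$a_s=\Delta_s-h_s\in[-2,2]$ are fixed. Let $\sigma^2=\sum_sa_s^2$. If
$\sigma<6/\alpha$, Hoeffding's inequality shows that the last term of
(\ref{eqn:width}) alone gives coverage. So assume $\sigma\ge6/\alpha$.

Define $z'$ by $2\{1-\Phi(z')\}=\alpha-3/\sigma$. The Berry--Esseen
theorem \citep{shev10} bounds the Kolmogorov distance from $W/\sigma$
to a standard normal by $0.56\sum_s|a_s|^3/\sigma^3\le1.12/\sigma$.
Hence $\Pr\{|W|>z'\sigma\}\le\alpha-1/(2\sigma)$. The normal density
satisfies $\phi(z')\ge\sqrt{2/\pi}\,\{1-\Phi(z')\}\ge0.19\alpha$, and
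$(z'-z)\phi(z')\le3/(2\sigma)$. Thus $z'\sigma\le z\sigma+8/\alpha$.

Next we bound $\sigma$ by the observed loss. By (\ref{eqn:var}),
$u_s(O_s)$ has conditional mean at least $a_s^2$. For $\lambda\ge0$ and
$0\le u\le8$, convexity gives
$e^{-\lambda u}\le1-u(1-e^{-8\lambda})/8$. Iterating,
\[
  \E e^{-\lambda L}\le\exp\{-\sigma^2(1-e^{-8\lambda})/8\}
  \le\exp\{-(\lambda-4\lambda^2)\sigma^2\}.
\]
Taking $\lambda=t/(8\sigma)$ gives
$\Pr\{L\le\sigma^2-t\sigma\}\le e^{-t^2/16}$. Set
$t=4\sqrt{\log2\sigma}$. Except with probability $1/(2\sigma)$, we then
have $\sigma\le\sqrt L+t$. Since $t\le(\sigma+7)/2$ for $\sigma\ge6$,
this implies $\sigma\le2\sqrt L+7$, and so
$t\le4\sqrt{\log(4\sqrt L+14)}$. Outside two events of total
probability at most $\alpha$, therefore,
$|W|\le z\sigma+8/\alpha\le w(L)$.
\end{proof}

In both cases the margin is $L+o(S)$.

\section{Lower bounds for every exact procedure}\label{sec:lower}
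We now show that no exact procedure improves on the best forecasts to
first order. The converse in \S\ref{sec:converse} needs this uniformly
over the laws of the records, including laws at the boundary of $\cQ$.

\begin{proposition}[Uniform lower bound]\label{prop:lower}
For every $\eps\in(0,1)$ there are $\gamma_0>0$ and $S_0$ such that the
following holds for $S\ge S_0$. Fix any covariates, and let the records
be independent with any laws $q_1,\dots,q_S\in\cQ$. Then every exact
procedure satisfies
\begin{equation}\label{eqn:lower}
  \Pr\Bigl\{M\ge\sum_{s=1}^S\Psi(q_s)-\eps S\Bigr\}\ge\gamma_0 .
\end{equation}
For $\Gamma$-bounds, $\gamma_0$ may be any number below $1-\alpha$.
\end{proposition}

An exact procedure keeps its coverage when the population is drawn at
random before the coins are flipped. Both parts of the proof use this.
The part for intervals is a local asymptotic argument in the manner of
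\citet{haj72}, adapted to a random target.

\begin{proof}[Proof for $\Gamma$-bounds]
Draw the pairs independently from the maximizing laws of
Lemma~\ref{lem:dual}(b). The records have the required laws. By
(\ref{eqn:error}) and Hoeffding's inequality,
$\hat A-A\ge\sum_sB_\Gamma(q_s)-\eps S$ except with probability
$e^{-\eps^2S/2}$. By coverage, $M\ge\hat A-A$ except with probability
$\alpha$.
\end{proof}

\begin{proof}[Proof for intervals]
Suppose the claim fails. Then there are examples with $S\to\infty$ in
which the probability in (\ref{eqn:lower}) tends to zero. Pass to
subsequences so that the bounded averages below converge. Let
$\bar v=\lim S^{-1}\sum_sV(q_s)$. Since $M\ge0$, we have
$\eps\le\bar v\le1$. With probability tending to one, the half-width is
at most $\bar w\sqrt S$, where $\bar w=z\sqrt{\bar v-\eps/2}$.

\emph{Step 1: a family of populations.}
Put $\eta=\eps/4$. Let $\lambda_s$ give weight $1-\eta$ to the
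maximizing coupling of Lemma~\ref{lem:dual}(a), and weight $\eta$ to
the independent coupling $q_s^+\otimes q_s^-$. Under $\Pr_0$, draw
$(y_s^+,y_s^-)$ independently from $\lambda_s$ and flip fair coins. The
records then have laws $q_s$. Define
\[
  h_s=\E_0\Delta_s,\qquad G_s=Z_s(\Delta_s-h_s),\qquad
  k_s(O_s)=\E_0[G_s\mid O_s],
\]
with $k_s=0$ on records of probability zero. Note that $|k_s|\le2$ and
$\E_0[k_s\mid Z_s]=0$. Let $\sigma^2$ and $\kappa^2$ be the limiting
averages of $\E_0G_s^2$ and $\E_0k_s^2$, and put
$r^2=\sigma^2-\kappa^2$. Then
\begin{equation}\label{eqn:sigma}
  \sigma^2\ge(1-\eta)\bar v\ge\bar v-\eps/4 .
\end{equation}
Also $r>0$. Indeed, with probability $\eta$, independently of $O_s$,
the unobserved one of $y_s^\pm$ is an independent draw. This gives
\[
  \E_0\Var_0(G_s\mid O_s)
  \ge\frac\eta2\{\Var_0D(y_s^+)+\Var_0D(y_s^-)\}
  \ge\frac\eta4\,\E_0G_s^2 .
\]

For fixed real $t$, let $\Pr_t$ replace $\lambda_s$ by
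\[
  \lambda_s(y,y')+\frac t{\sqrt S}\,q_s^+(y)\,q_s^-(y')\,
  \{k_s(+,y)+k_s(-,y')\}.
\]
This has density $1+t\omega_s/\sqrt S$ with respect to $\lambda_s$,
where $|\omega_s|\le4/\eta$, so it is a probability law for large $S$.
Summing over $y$ or $y'$ shows that the record has density
$1+tk_s/\sqrt S$ with respect to $q_s$. Moreover
$\E_0[G_s\omega_s]=0$, because $\omega_s$ and $\Delta_s$ do not involve
the fair coin $Z_s$.

\emph{Step 2: the error given the data.}
Put $U=S^{-1/2}\sum_sG_s$ and $\xi=S^{-1/2}\sum_sk_s(O_s)$. By
(\ref{eqn:error}), $\sqrt S\,U+A$ is a function of the data. The
reported interval therefore translates into an interval for $U$, whose
center we write as $\xi+\zeta$. Any random numbers used by the
procedure count as part of the data.

Under $\Pr_t$ and given the data, the $G_s$ are independent and
bounded. Their conditional means are
\[
  \frac{k_s+tS^{-1/2}\,\E_0[G_s\omega_s\mid O_s]}{1+tS^{-1/2}k_s}
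  =k_s+\frac t{\sqrt S}\{\E_0[G_s\omega_s\mid O_s]-k_s^2\}+O(1/S),
\]
and their conditional variances are
$\Var_0(G_s\mid O_s)+O(S^{-1/2})$. By the law of large numbers, $U$ has
conditional mean $\xi-t\kappa^2$ and conditional variance $r^2$, up to
terms that vanish in $\Pr_0$-probability. Let
$H(m)=\Pr\{|N(0,r^2)-m|\le\bar w\}$. By the Berry--Esseen theorem, the
conditional probability of coverage is at most $H(\zeta+t\kappa^2)$
plus a bounded term that vanishes in $\Pr_0$-probability.

The likelihood ratio of the data is
\[
  \Lambda_t=\prod_s(1+tk_s/\sqrt S)
  =\exp\{t\xi-t^2\kappa^2/2+o_{\Pr_0}(1)\},
\]
and $\E_0\Lambda_t^2\le e^{4t^2}$, so it is uniformly integrable. Pass
to a subsequence on which $(\xi,\zeta)$ converges in law under $\Pr_0$,
in $\mathbb R\times[-\infty,\infty]$. Use the same letters for the
limit, so that $\xi\sim N(0,\kappa^2)$, and set $H(\pm\infty)=0$.
Coverage under $\Pr_t$ gives
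\begin{equation}\label{eqn:limit}
  1-\alpha\le
  \E\bigl[e^{t\xi-t^2\kappa^2/2}H(\zeta+t\kappa^2)\bigr]
  \qquad\text{for every }t .
\end{equation}

\emph{Step 3: averaging.}
Integrate (\ref{eqn:limit}) over $t\sim N(0,\nu^2)$. For fixed $\xi$,
the exponential factor turns this prior into a multiple of a normal law
with variance $\nu_1^2=\nu^2/(1+\nu^2\kappa^2)$. The multiple has
expectation one over $\xi$. The average of $H(\zeta+t\kappa^2)$ under
that normal law is the probability that a normal variable of variance
$r^2+\kappa^4\nu_1^2$ falls in an interval of length $2\bar w$. Hence
\[
  1-\alpha\le2\Phi\Bigl(\bar w\big/\sqrt{r^2+\kappa^4\nu_1^2}\Bigr)-1 .
\]
As $\nu\to\infty$, the variance tends to $r^2+\kappa^2=\sigma^2$. So
$\bar w\ge z\sigma$, which contradicts (\ref{eqn:sigma}).
\end{proof}

\section{A forecaster from any exact procedure}\label{sec:converse}
Proposition~\ref{prop:lower} compares a procedure with a forecaster who
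knows the law of every record. With many covariates, that benchmark may
be far beyond any available learner. It would then be conceivable for
an exact procedure to profit from structure that nobody can use to
predict. We show that it cannot, up to polynomial factors in data and
time.

A \emph{paired law} $P$ is a law for $(X,O)$ such that the conditional
law $p(x)$ of $O$ given $X=x$ lies in $\cQ$. This describes a
randomized experiment, and also the situation without hidden bias in
which design sensitivity is defined \citep{ros04}. Write $P^S$ for $S$
independent pairs and $\Psi(P)=\E\,\Psi(p(X))$. Paired laws are used
only to measure performance; exactness keeps its meaning from
\S\ref{sec:setting}.

A \emph{rule} assigns a forecast to each $x$, and its \emph{risk} is
its expected loss on a new pair from $P$. The least possible risk is
$\Psi(P)$. A \emph{learner} turns independent training pairs into a
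rule, and its risk is the expected risk of that rule.

\begin{theorem}[Equivalence]\label{thm:main}
Fix the outcome set, the target, $\alpha$, the kind of procedure
(including $\Gamma$), and $\eps\in(0,1)$. The constants below do not
depend on $\cX$, $P$, $v$, the learner, or the procedure.
\begin{enumerate}
\item[(a)] For every $\gamma\in(0,1)$ there is $c$ such that any
  learner using $k\ge1$ training pairs yields, for each $S\ge ck$, an
  exact procedure with
  \[
    P^S\{M>(v+\eps)S\}\le\gamma
  \]
  whenever the learner has risk at most $v$ under $P$. The procedure
  runs the learner $O(1)$ times and evaluates $O(S)$ forecasts.
\item[(b)] There are $\gamma>0$ and $S_0$ such that, for $S\ge S_0$ and
  $v\ge0$, any exact procedure for $S$ pairs yields a learner with risk
  at most $v+\eps$ under every paired law $P$ satisfying
  \[
    P^S\{M>vS\}\le\gamma .
  \]
  The learner uses $O(S^3)$ training pairs. It calls the procedure
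  $O(S^5)$ times in training and $O(S^2)$ times per forecast. For
  $\Gamma$-bounds, $\gamma$ may be any positive number below
  $1-\alpha$.
\item[(c)] Suppose an exact procedure is nonrandomized, has bounded
  margin, and changing one record changes $M$ by at most $C$. For
  $S\ge S_0(C)$, it yields a learner that uses $O((C+1)^2S)$ training
  pairs and has risk at most $\E_{P^S}M/S+\eps$ under every paired law
  $P$.
\end{enumerate}
\end{theorem}

For sensitivity analysis, part (b) is especially strong. A margin of at
most $vS$ need only occur with probability exceeding $\alpha$ by a
fixed amount.

The learner is built by the next lemma. It keeps a working model of the
records, and corrects the model wherever a given statistic reacts
differently to real and simulated data.

\begin{lemma}[Learning from a conservative statistic]\label{lem:boost}
Let $F$ be a bounded statistic of $n$ pairs with
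$\E_{Q^n}F\ge\Psi(Q)$ for every paired law $Q$. Suppose changing one
record changes $F$ by at most $C/n$, with any random numbers held
fixed. For each $T\ge1$ there is a learner, using at most $nT$ training
pairs, whose risk under every paired law $P$ is at most
\[
  \E_{P^n}F+\frac{J(C+\rho)}{2\sqrt T}.
\]
It evaluates $F$ at most $2J^2nT^2$ times in training and $2J^2T$ times
per forecast.
\end{lemma}

\begin{proof}
View $\cQ$ as a convex set of vectors indexed by the $2J^2$ records.
Put $K=C+\rho$ and $\eta=1/(JK\sqrt T)$. Let $q_1(x)$ be uniform for
every $x$. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item Let $u_t(x,\cdot)$ be the loss function of an optimal forecast
  for $q_t(x)$, with ties broken lexicographically.
\item Choose $j$ uniformly from $\{1,\dots,n\}$. Fill every position of
  a data set except the $j$th with a fresh training pair. At positions
  after $j$, keep the covariate $X$ and redraw the record from
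  $q_t(X)$. Draw any random numbers that $F$ needs.
\item Let $f_t(x,o)$ be the value of $F$ when $(x,o)$ is put in
  position $j$. The vector $u_t(x,\cdot)-nf_t(x,\cdot)$ has range at
  most $K$. Subtract its midrange to get $g_t(x)$, so that
  $\|g_t(x)\|^2\le J^2K^2/2$.
\item Let $q_{t+1}(x)$ be the Euclidean projection of
  $q_t(x)+\eta g_t(x)$ onto $\cQ$.
\end{enumerate}
The learner returns the rule from step 1 of a uniformly chosen round.
It stores only the data sets from step 2. To evaluate $q_t(x)$, it
replays the earlier rounds at $x$, which gives the stated counts.

Write $\langle a,b\rangle=\E[a(X)\cdot b(X)]$ for a new covariate $X$
from $P$. Let $Q_t$ be the paired law with the same covariate law as
$P$ and with conditional law $q_t$. Condition on the earlier rounds,
and let $m_j$ be the mean of $F$ when the first $j$ pairs come from $P$
and the rest from $Q_t$. Given $j$, the mean of
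$\langle p-q_t,f_t\rangle$ is $m_j-m_{j-1}$. Averaging over $j$
telescopes to $(\E_{P^n}F-\E_{Q_t^n}F)/n$. Also
$\langle q_t,u_t\rangle=\Psi(Q_t)\le\E_{Q_t^n}F$. Since the coordinates
of $p(x)-q_t(x)$ sum to zero, the midrange drops out, and
\begin{equation}\label{eqn:gain}
  \E\langle p-q_t,g_t\rangle\ \ge\ \E\langle p,u_t\rangle-\E_{P^n}F .
\end{equation}
The first term on the right is the expected risk of the rule from round
$t$.

We finish with the standard gradient argument \citep{zin03}. Projection
does not increase the distance to $p(x)\in\cQ$, so at every $x$
\[
  \|p-q_{t+1}\|^2\le\|p-q_t\|^2-2\eta\,(p-q_t)\cdot g_t
  +\eta^2J^2K^2/2 .
\]
Sum over $t$ and use $\|p-q_1\|^2\le\|p\|^2\le\frac12$. This gives
\[
  \frac1T\sum_{t=1}^T\langle p-q_t,g_t\rangle
  \le\frac1{4\eta T}+\frac{\eta J^2K^2}4=\frac{JK}{2\sqrt T}.
\]
Combine this with (\ref{eqn:gain}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
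(a) Use the first pairs as a pilot. Train the learner on $N_1$ disjoint
batches, add the constant rule $u=1$, and select the rule with least
loss on $N_2$ further pairs. Risks are nonnegative. So if $v\le1$,
Markov's inequality shows that each trained rule has risk at most
$v+\eps/8$ with probability at least $\eps/9$. Put $v'=\min(v,1)$. By
Hoeffding's inequality, we can choose constants $N_1,N_2$ so that the
selected rule has risk at most $v'+\eps/4$ with probability at least
$1-\gamma/2$. For large $S$, its loss on the remaining pairs is then at
most $(v'+\eps/2)S$ with overall probability at least $1-\gamma$.

The pilot has $k_1=N_1k+N_2$ pairs. For a $\Gamma$-bound, apply
Proposition~\ref{prop:upper}(a), with $u=1$ on the pilot and the
selected rule afterward. This adds $k_1+O(\sqrt S)$ to the loss just
bounded.

For an interval, condition on the pilot, so that the later adjustments
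are fixed. Apply Proposition~\ref{prop:upper}(b) to the later pairs at
level $\alpha-\beta$. The pilot's part of (\ref{eqn:error}) exceeds
$\sqrt{2k_1\log(2/\beta)}$ in absolute value with probability at most
$\beta$. Adding this amount to the half-width gives an exact interval
for the whole study. Choose $\beta$ small and then $c$ large to obtain
the stated margin.

(b) Let $\delta=\eps/5$, and take $\gamma_0$ from
Proposition~\ref{prop:lower} at accuracy $\delta$. For intervals, set
$\gamma=\gamma_0/2$. For $\Gamma$-bounds, choose
$\gamma_0\in(\gamma,1-\alpha)$. Suppose $\Psi(Q)>v+2\delta$, and let
$q$ be the conditional law of the record under $Q$. By Hoeffding's
inequality, $\sum_s\Psi(q(X_s))>(v+\delta)S$ except with probability
$e^{-2\delta^2S}$. Applying (\ref{eqn:lower}) given the covariates,
\[
  Q^S\{M>vS\}\ge\gamma_0-e^{-2\delta^2S}.
\]

Run the procedure on $N$ independent batches of $S$ pairs. Let
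$\mathcal E$ be the event that $M>vS$ in more than a fraction
$(\gamma+\gamma_0)/2$ of them. For a large enough constant $N$ and all
large $S$, this event has probability at least $1-\delta$ under every
such $Q$. It has probability at most $\delta$ under every $P$ in the
statement. Put
\[
  F=v+3\delta+\mathbf 1_{\mathcal E},\qquad n=NS .
\]
If $\Psi(Q)\le v+2\delta$, then $F\ge\Psi(Q)$. Otherwise
$\E_{Q^n}F\ge1\ge\Psi(Q)$. So Lemma~\ref{lem:boost} applies with $C=n$,
and $\E_{P^n}F\le v+4\delta$. Take
$T=\lceil J^2(n+\rho)^2/\delta^2\rceil=O(S^2)$.

(c) Keep $\delta$ and $\gamma_0$ as above. Under any $Q$, the
Efron--Stein inequality gives $\Var(M\mid X_1,\dots,X_S)\le C^2S$.
Chebyshev's inequality and (\ref{eqn:lower}) then force
\[
  \E[M\mid X_1,\dots,X_S]\ge
  \sum_s\Psi(q(X_s))-\delta S-C\sqrt{S/\gamma_0}.
\]
For large $S$, Lemma~\ref{lem:boost} thus applies to $F=M/S+2\delta$
with $n=S$. Take $T=\lceil J^2(C+\rho)^2/\delta^2\rceil$.
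\end{proof}

Apart from calling the procedure, the learner only draws random records
and solves linear programs and projections of fixed size. Counting
arithmetic operations on real numbers, parts (a) and (b) give the
following. The index $d$ measures the size of the problem, such as the
number of covariates.

\begin{corollary}\label{cor:poly}
Let $\mathcal P_1,\mathcal P_2,\dots$ be any classes of paired laws,
and let $v\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there are learners, using
  $\mathrm{poly}(d)$ pairs, with risk at most $v+\eps$ throughout
  $\mathcal P_d$ for all large $d$.
\item[(ii)] For all $\eps,\gamma>0$ there are exact procedures, for
  sample sizes $d\le S\le\mathrm{poly}(d)$, with
  $P^S\{M>(v+\eps)S\}\le\gamma$ throughout $\mathcal P_d$ for all large
  $d$.
\end{enumerate}
They remain equivalent if both are required to run in polynomial time.
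\end{corollary}

\section{Optimal width and design sensitivity}\label{sec:design}
For a fixed law, the best margin can be learned from the study itself.

\begin{corollary}\label{cor:design}
Let $\cX=\mathbb R^d$. There is one sequence of exact procedures with
$M/S\to\Psi(P)$ in probability under every paired law $P$. No sequence
of exact procedures has $P^S\{M\le(\Psi(P)-\eps)S\}\to1$ for any $P$
and $\eps>0$.

Let $\tau=\E_P(R_T-R_C)$. If $B_\Gamma(P)<\tau$, these $\Gamma$-bounds
have $P^S\{\underline A>0\}\to1$. If $B_\Gamma(P)>\tau$, every sequence
of exact $\Gamma$-bounds has $\limsup P^S\{\underline A>0\}\le\alpha$.
\end{corollary}

\begin{proof}
Use $k=\lfloor S^{1/3}\rfloor$ pilot pairs. Nearest-neighbor regression
gives an estimate with $\E\|\hat p(X)-p(X)\|_1\to0$ under every $P$
\citep{stone77}, and projecting it onto $\cQ$ preserves this. The rule
that is optimal for $\hat p$ has risk at most
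$\Psi(P)+\rho\,\E\|\hat p(X)-p(X)\|_1$. Apply
Proposition~\ref{prop:upper} to the remaining pairs, conditionally on
the pilot, and widen the result by $k$ to cover the pilot's part of
(\ref{eqn:error}). Then $M/S\to\Psi(P)$. The other statements follow
from Proposition~\ref{prop:lower} and the law of large numbers, applied
to $\Psi(p(X_s))$ and to $\hat A/S$.
\end{proof}

The last statement covers every test that, in every
$\Gamma$-population, wrongly rejects $A\le0$ with probability at most
$\alpha$. Such a test defines an exact $\Gamma$-bound: report the least
positive possible value of $A$ on rejection, and $-S$ otherwise.

\paragraph{The Bayes error replaces the base rate.}
Take binary outcomes and $A=A_1$. Suppose $Z$ is independent of
$(X,Y)$, as when the two units are exchangeable given $X$. Let
$\mu(x)=P\{R_C=1\mid X=x\}$, and let $e=\E\min\{\mu(X),1-\mu(X)\}$ be
the Bayes error. By Lemma~\ref{lem:sym}, the optimal half-width is
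$z\sqrt{2eS}+o(\sqrt S)$. For $0<\tau<e$, the optimal design
sensitivity $\tilde\Gamma$ is the root of
\[
  \tau=(\Gamma-1)\,\E\min\{\mu(X),\ (1-\mu(X))/\Gamma\}.
\]
The right side is continuous, strictly increasing in $\Gamma$, and lies
between $(1-1/\Gamma)e$ and $(\Gamma-1)e$. Therefore
\[
  1+\frac\tau e\ \le\ \tilde\Gamma\ \le\ \frac1{1-\tau/e}.
\]
When $\mu$ is constant, Wilson's interval and design sensitivity for
$A_1$ are thus optimal to first order.

\paragraph{Example, continued.}
Treat the proportions in the example as population values. Always
guessing failure gives $0.04=0.13(\Gamma-1)$, which is Wilson's design
sensitivity of $1.31$. The classifier gives
$0.04=(\Gamma-1)(0.02+0.04/\Gamma)$, so its design sensitivity is $2$.

\paragraph{Covariates that cannot be used.}
A Bayes error of zero need not help at all. In the next model, the
strength of the linear signal can be estimated from $O(\sqrt d)$
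sampled pairs \citep{kv18}, long before the outcomes can be predicted.
Exact procedures still need of order $d$ pairs to benefit, whether or
not they satisfy the condition in Theorem~\ref{thm:main}(c). Let
$\psi_0$ be the value in Lemma~\ref{lem:sym} at $\mu=\frac12$, namely
$1$ for intervals and $(1-1/\Gamma)/2$ for $\Gamma$-bounds. This margin
per pair is available without covariates.

\begin{proposition}
Let $A=A_1$. Under $P_\theta$, let $X\sim N(0,I_d)$, $R_T=1$, and
$R_C=\mathbf 1\{\theta^\top X>0\}$, where $\theta\ne0$. If $S\to\infty$
and $S/d\to0$, then every sequence of exact procedures satisfies, for
each $\eps>0$,
\[
  \liminf\ \sup_\theta P_\theta^S\{M\ge(\psi_0-\eps)S\}>0 .
\]
For $\Gamma$-bounds the left side is at least $1-\alpha$.
\end{proposition}

\begin{proof}
Draw $\theta\sim N(0,I_d/d)$. Given the covariates, the vector
$(\theta^\top X_s)_s$ is normal with covariance
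$\Sigma=(X_s^\top X_{s'}/d)_{s,s'}$. Since $S/d\to0$, there is a
sequence $\delta\to0$ such that $\|\Sigma-I\|_{\mathrm{op}}\le\delta$
with probability tending to one \citep{ds01}. On that event, represent
the vector as $W+\sqrt{1-\delta}\,W'$, with independent
$W\sim N(0,\Sigma-(1-\delta)I)$ and $W'\sim N(0,I)$. Given the
covariates and $W$, the records are independent, with control success
probabilities $\Phi(W_s/\sqrt{1-\delta})$. Each $W_s$ has variance at
most $2\delta$, so Lemma~\ref{lem:sym} gives
$S^{-1}\sum_s\Psi(q_s)\to\psi_0$ in probability. Apply
Proposition~\ref{prop:lower} conditionally, and bound the average over
$\theta$ by the supremum.
\end{proof}

\section{Discussion}\label{sec:discussion}
A pair whose two units would have different control outcomes produces a
control outcome that no one can predict. Accurate prediction therefore
shows that such pairs are rare, which limits both chance error and
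hidden bias. Theorem~\ref{thm:main} says that, to first order and up to
polynomial factors in resources, arguments of this kind account for
everything exact inference can gain from covariates in matched pairs.
An analyst seeking a shorter interval or a larger design sensitivity
can work on the forecaster, and Proposition~\ref{prop:upper} takes care
of validity.

The results have three limits. First, margins are matched to within
$\eps S$ for fixed $\eps$, which says little when the best loss per
pair itself tends to zero. Second, the remainder terms in
Proposition~\ref{prop:upper} are crude. They suit very large studies,
and Proposition~\ref{prop:binom} is the practical choice for $A_1$ at
the size of our example. Third, we do not know whether the $O(S^3)$
training pairs in Theorem~\ref{thm:main}(b) can be reduced to $O(S)$
for every exact procedure.

\end{document}
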